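# Tracking a narrow spectral peak in a nonstationary time series: minimax rates and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the moving location of a spectral peak from $T$ observations. The model is a complex Gaussian first-order autoregression with time-varying frequency, or a frequency-modulated pure tone, observed in Gaussian white noise. The power $P\le1$ and width $\Delta\le 1$ of the peak are known and may depend arbitrarily on $T$. The location belongs to a known Hölder–Zygmund ball of smoothness $m$. For the error outside a small fraction of the time axis, we find the minimax rate up to constants, except in a band of at most logarithmic width around a threshold power when $m\ge1$. For $m<1$ the rate deteriorates gradually below the threshold. For $m>1$ it jumps to order one. In that case we prove that the jump occurs at one critical constant if the ball has radius at most $1/2$ and $\Delta$ is a fixed multiple, possibly zero, of $T^{-m/(m+1)}$. We also show that for $m>1$ ordinary periodograms on disjoint segments of any common length need polynomially more power than the full data when the peak is polynomially narrower than $T^{-1/2}$.

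*MSC:* primary 62M15; secondary 62G05, 62C20

*Keywords:* Locally stationary processes; Instantaneous frequency; Minimax rates; Phase transition; Preperiodogram; Threshold effect

## 1. Introduction

The location of a peak is often the most important feature of a time-varying spectrum. Dahlhaus and Neumann (2001) name it as a reason for fitting semiparametric models $f_{\theta(u)}(\lambda)$ to locally stationary processes. They also argue that the fit should start from the preperiodogram, because periodograms on segments may destroy features of the curve before estimation begins. Their theory concerns a fixed smooth family $\{f_\theta\}$. For such a family a curve of smoothness $m$ is estimated at the usual rate $T^{-m/(2m+1)}$, up to a logarithm, and every peak is eventually broad and strong.

In this paper we ask how narrow and how weak a peak can be and still be tracked, and whether the initial statistic then matters. We observe

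$$X_t=Y_t+\xi_t,\qquad Y_t=e^{i\phi_g(t)}Z_t,\qquad \phi_g(t)=\sum_{k=1}^t g(k/T),\qquad t=1,\dots,T. \tag{1.1}$$

Here $\xi$ is white noise and $Z$ is stationary with autocovariance $Pe^{-\Delta|k|}$. For $\Delta>0$ the signal is the time-varying autoregression $Y_t=e^{-\Delta+ig(t/T)}Y_{t-1}+\varepsilon_t$, and the time-varying spectral density is

$$f_{g(u)}(\lambda)=\frac1{2\pi}\left\{1+\frac{P(1-e^{-2\Delta})}{|1-e^{-\Delta+i(g(u)-\lambda)}|^2}\right\}.$$

It has a peak of mass $P$ and width $\Delta$ at $g(u)$. The case $\Delta=0$ is classical frequency modulation. Put

$$w_0=T^{-m/(m+1)},\qquad w=\max\{\Delta,w_0\},\qquad P_*=T^{-1/2}w^{(m-1)/(2m)}. \tag{1.2}$$

We treat $P$, $\Delta$ and the smoothness class as known, and prove three results.

The first, Theorem 3.1, concerns the error outside a small fraction of the time axis. For $P$ above a constant multiple of $P_*$, its minimax order is

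$$r_T=\left(\frac{\Delta}{T}+\frac{\Delta^3}{TP^2}\right)^{m/(2m+1)}+\left(\frac1{T^3P}\right)^{m/(2m+3)}, \tag{1.3}$$

which is at most $3w$. If $m<1$, the order below $P_*$ is $\min\{1,(TP^2)^{-m/(1-m)}\}$. If $m>1$, consistent estimation is impossible below a small multiple of $P_*$, divided by a factor that is at most logarithmic and is bounded for $\Delta\ge w_0$ or $\Delta\le 1/T$.

The second, Theorem 4.1, shows that this breakdown is a sharp transition. Let $m>1$, $\Delta=\kappa w_0$ and $P=\eta w_0$, and let the smoothness radius be at most $1/2$. Then the minimax integrated squared error has order one for $\eta<\eta_c$ and order $T^{-2m/(m+1)}$ for $\eta>\eta_c$, where $0<\eta_c<\infty$. No intermediate rate occurs at any fixed $\eta$.

The third, Theorem 4.2, concerns arbitrary functions of untapered periodograms on disjoint segments, taken at the Fourier frequencies. For $m>1$ and $\Delta\le T^{-1/2}$, their threshold with the best segment length is $T^{-(3m-1)/(4m)}$, up to a logarithm. Thus there is a polynomial range of parameters in which the preperiodogram permits an error $o(T^{-1/2})$, while these periodograms permit no consistent estimator.

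Minimax rates for time-varying autoregressions with a fixed stability margin are due to Moulines et al. (2005); see Dahlhaus et al. (2019) for general nonlinear models. The threshold effect for a constant frequency is classical (Rife and Boorstyn, 1974; Ibragimov and Has'minskii, 1981; Quinn and Hannan, 2001). The last term of (1.3) is the bias–variance balance of the local polynomial periodogram of Katkovnik (1997).

The closest work concerns the recovery and detection of deterministic chirps (Candès, 2002; Chassande-Mottin and Pai, 2006; Candès et al., 2008). The scale $P\asymp w_0$ for a pure tone is already suggested there by counting chirplets. Our contrast is a semicoherent statistic of the kind used by Brady and Creighton (2000). Our lower bounds adapt the unpredictable paths of Benjamini et al. (1998), which Arias-Castro et al. (2008) introduced into detection theory. Theorem 4.1 uses the idea of a finite-size criterion from percolation (Grimmett, 1999). All-or-nothing transitions are known in sparse regression (Reeves et al., 2019). We are not aware of earlier versions of the three results above.

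Section 2 contains the assumptions and two tools. Section 3 describes the estimator and gives the minimax rates. Section 4 treats the critical constant and periodograms on segments. Appendix A constructs the least favorable curves, and Appendix B contains the remaining proofs.

## 2. Some tools for the analysis of a moving peak

### 2.1. Assumptions and risk

We write $|I|$ for Lebesgue measure, $\|D\|_I$ for the supremum norm on $I$, and $\|x\|$ for the Euclidean norm. Let $m,L>0$ and $q=\lfloor m\rfloor$. All polynomials have degree at most $q$.

(A1) $0<P\le1$ and $0\le\Delta\le1$. The $\xi_t$ are independent circular complex Gaussian variables with variance one, independent of $Z$. If $\Delta>0$, then $Z$ is centered circular Gaussian with $\mathbb EZ_t\bar Z_s=Pe^{-\Delta|t-s|}$. If $\Delta=0$, then $Z_t\equiv\sqrt P e^{i\Theta}$ with $\Theta$ uniform on $[0,2\pi]$.

(A2) $g$ belongs to the set $\mathcal G$ of continuous functions $[0,1]\to[-1,1]$ such that, for every interval $I\subset[0,1]$, some polynomial $p$ satisfies $\|g-p\|_I\le L|I|^m$.

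The set $\mathcal G$ is a ball of the Hölder–Zygmund space $B^m_{\infty,\infty}$. We use three standard facts (see Edmunds and Triebel, 1996). It is compact in $C[0,1]$. For $v\le1$ it has a $v$-net $\mathcal N_v\subset\mathcal G$ in the supremum norm with $\log\#\mathcal N_v\le Cv^{-1/m}$. If $m>1$, its members have a common Lipschitz constant.

From (A1) we have

$$\mathbb E|Z_t-Z_s|^2\le2P\Delta|t-s|,\qquad \mathbb P(|Z_t|^2<\beta P)\le\beta,\qquad \mathbb E|Z_t|^{2k}\le k!P^k. \tag{2.1}$$

A Gaussian amplitude is occasionally very small, so we allow a small exceptional set of times.

**Definition 2.1.** Fix $\epsilon\in(0,1/20]$. The *minimax accuracy* $R_T$ is the infimum of all $r$ for which some estimator satisfies

$$\sup_{g\in\mathcal G}\mathbb E\,\big|\{u:|\hat g(u)-g(u)|>r\}\big|\le\epsilon .$$

We also use $\mathcal M_T=\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\int_0^1(\hat g-g)^2$. Markov's inequality gives $\mathcal M_T\ge\epsilon R_T^2$.

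Unless stated otherwise, the constants $c,C$ and those implied by $\asymp$ depend only on $(m,L,\epsilon)$. The same applies to the meaning of "large $T$", which is assumed throughout.

### 2.2. Demodulation and a search over curves

The first lemma shows that demodulation by a wrong curve produces cancellation.

**Lemma 2.1.** *There is $c_*=c_*(m,L)>0$ with the following properties.*

(i) *Let $D$ be a nonzero polynomial, or let $D=g-h$ with $g,h\in\mathcal G$ and $\|D\|_I\ge2|I|^m$. Then $|D-\vartheta|\le|\vartheta|/8$ on a subinterval of $I$ of length $c_*|I|$, for some $\vartheta$ with $|\vartheta|=\|D\|_I$. If $m>1$, then $D$ has Lipschitz constant at most $C\|D\|_I/|I|$ on $I$.*

(ii) *Let $0<|\vartheta|\le2$. If any function $D$ satisfies $|D(t/T)-\vartheta|\le\beta|\vartheta|$ at $n$ consecutive times, then the sum over these times obeys*

$$\Big|\sum_t e^{i\phi_D(t)}\Big|\le 4/|\vartheta|+2\beta n .$$

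The second lemma bounds the cost of searching through $\mathcal N_v$. It involves the quantity

$$\Xi(v)=TP^2v^{1/m-1},$$

which compares the evidence $TP^2/v$ in a band of width $v$ with the entropy $v^{-1/m}$. Note that $\Xi(w)=(P/P_*)^2$.

**Lemma 2.2.** *Assume* (A1) *and* (A2). *Let $w_0\le v\le1$ and $\Xi(v)\ge1$. For $h\in\mathcal N_v$ let $\Pi_h$ be an orthogonal projection of rank at most $d_0Tv$, where $d_0\ge1$. If $\tilde g$ maximizes $\|\Pi_hX\|^2-\operatorname{rank}\Pi_h$, then*

$$\mathbb E\|Y-\Pi_{\tilde g}Y\|^2\le\min_h\mathbb E\|Y-\Pi_hY\|^2+C\sqrt{d_0}\,\Xi(v)^{-1/4}PT .$$

*Moreover, every random set $\mathcal B\subset\{1,\dots,T\}$ satisfies*

$$\frac{\mathbb E\#\mathcal B}{T}\le2\Big(\frac1{PT}\,\mathbb E\sum_{t\in\mathcal B}|Z_t|^2\Big)^{1/2}. \tag{2.2}$$

## 3. Fitting the location of the peak

### 3.1. A two-step estimator

Divide a stretch of observations into consecutive blocks $b$ of length $n$, the last possibly shorter. For a candidate curve $h$, put

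$$Q(h)=\sum_b\frac1{\#b}\Big|\sum_{t\in b}e^{-i\phi_h(t)}X_t\Big|^2. \tag{3.1}$$

This is the squared norm of the projection of $X$ onto the span of the vectors $e^{i\phi_h}1_b$. The motion of the candidate is removed before squaring, so blocks may be much longer than $\sqrt T$.

The first step uses all observations. Given a resolution $v\ge w$, take $n=\lfloor\gamma/v\rfloor$, where $\gamma$ is a small constant. Let $\tilde g$ maximize $Q$ over $\mathcal N_v$. If $v>\gamma$, put $\tilde g=0$.

**Proposition 3.1.** *Assume* (A1) *and* (A2). *There are constants $\gamma,C_1,A$ such that, if $v\ge w$ and $\Xi(v)\ge C_1$, then*

$$\sup_{g\in\mathcal G}\mathbb E\,\Big|\Big\{u:\sup_{|y-u|\le v^{1/m}}|\tilde g(y)-g(y)|>Av\Big\}\Big|\le\epsilon/2 .$$

The second step is local. Suppose that $P\ge P_*$ and that the proposition applies with $v\le Cw$. Substitution in (1.3), using $Tw^{1+1/m}\ge1$, gives $r_T\le3w$. If $Lr_T>3$ we use the estimator zero. Otherwise let $N$ be the largest power of two not exceeding $T(r_T/3)^{1/m}$. Cover $[0,1]$ by intervals $I=[a/T,(a+N)/T]$ with integer $a$, and assign each $u$ to one of them.

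Put $B_0=Av+(L+1)w$ and $B=\min\{2B_0,3\}$. Let $n$ be the largest power of two with $n\le N$ and $(n-1)B\le3$. On each $I$, use the observations $a+1,\dots,a+N$ to maximize (3.1) over the polynomials satisfying

$$\|p-\tilde g\|_I\le B_0,\qquad\|p\|_I\le2 . \tag{3.2}$$

Let $\hat g$ be the maximizer on $I$, or zero if there is no such polynomial.

**Proposition 3.2.** *Under* (A1), (A2) *and the conditions of the second step,*

$$\sup_{g\in\mathcal G}\mathbb E\,|\{u:|\hat g(u)-g(u)|>Cr_T\}|\le\epsilon.$$

### 3.2. Minimax rates

Define $\Lambda=\min\{w/\Delta,\log(e+T\Delta)\}$, with $w/0=\infty$. Thus $\Lambda=1$ if $\Delta\ge w_0$ or $\Delta=0$.

**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold. The following statements are uniform in $P$ and $\Delta$.*

(i) *If $m>1$, then*

$$R_T\asymp\begin{cases}r_T,&P\ge CP_*,\\ 1,&P\le cP_*/\Lambda.\end{cases}$$

(ii) *If $m=1$, the same holds with $\Lambda$ replaced by $\Lambda\sqrt{\log T}$.*

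(iii) *If $m<1$, then*

$$R_T\asymp\begin{cases}r_T,&P\ge P_*,\\ \min\{1,(TP^2)^{-m/(1-m)}\},&P\le P_*.\end{cases}$$

For fixed positive $P$ and $\Delta$ we recover $T^{-m/(2m+1)}$. The role of $m=1$ can be read from $\Xi$. If $m<1$, a weak peak can still be found by searching at a coarser resolution. If $m>1$, coarsening loses evidence faster than it saves entropy.

**Remark 1.** The estimator is tuned with $(m,L,P,\Delta,\epsilon)$, and we make no claim about adaptation or computing time. The lower bounds also hold for the real series $\sqrt2\operatorname{Re}X_t$, which is a function of the data. The upper bounds are proved for complex observations.

## 4. The threshold

### 4.1. A critical constant

For $m>1$, Theorem 3.1 leaves open whether the risk passes through intermediate rates as $P/P_*$ increases. We exclude this when the width is proportional to $w_0$, which includes the pure tone.

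**Theorem 4.1.** *Suppose that* (A1) *and* (A2) *hold with $m>1$ and $L\le1/2$. Let $\Delta=\kappa w_0$ and $P=\eta w_0$ for fixed $\kappa\ge0$ and $\eta>0$. There is $\eta_c=\eta_c(m,L,\kappa)\in(0,\infty)$ such that, as $T\to\infty$,*

$$\mathcal M_T\asymp\begin{cases}1,&\eta<\eta_c,\\ T^{-2m/(m+1)},&\eta>\eta_c.\end{cases}$$

*One of these two statements also holds at $\eta=\eta_c$. The implied constants may depend on $\kappa$ and $\eta$.*

The proof shows that a moderately good estimator at one large sample size can be amplified. After demodulation and resampling, a short stretch of a much longer series looks like a complete series of that size. The given estimator then yields a local test for the presence of the peak, and a wrong curve cannot pass many such tests. The argument does not give the value of $\eta_c$.

### 4.2. What periodograms on segments lose

The preperiodogram of Neumann and von Sachs (1997), in its complex form, determines all products $X_t\bar X_s$. These determine $X$ up to a common phase, under which the model is invariant. The preperiodogram is therefore sufficient.

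Now divide $\{1,\dots,T\}$ into consecutive segments of length $S$, the last possibly shorter. On a segment of length $S'$ retain only

$$\frac1{2\pi S'}\Big|\sum_tX_te^{-2\pi ijt/S'}\Big|^2,\qquad j=0,\dots,S'-1.$$

Let $R_T^{(S)}$ be the minimax accuracy over all estimators based on these values. Put $P_{\rm seg}=T^{-(3m-1)/(4m)}$.

**Theorem 4.2.** *Suppose that* (A1) *and* (A2) *hold with $m>1$.*

(i) *If $P\le cP_{\rm seg}/\log T$, then $R_T^{(S)}\ge c$ for every $1\le S\le T$.*

(ii) *If $P\ge CP_{\rm seg}$, $\Delta\le T^{-1/2}$ and $S=\lceil\sqrt T\rceil$, then $R_T^{(S)}\le CT^{-1/2}$.*

**Corollary 4.1.** *Under the same assumptions, let $\Delta\le T^{-b}$ for a fixed $b>1/2$. Then $P_{\rm seg}/P_*$ grows at least as a power of $T$. For $CP_*\le P\le cP_{\rm seg}/\log T$ we have*

$$R_T=o(T^{-1/2}),\qquad \min_SR_T^{(S)}\ge c.$$

This follows from Theorems 3.1 and 4.2, since $P_*/P_{\rm seg}=(w\sqrt T)^{(m-1)/(2m)}$. For a pure tone with $m=2$, the range includes $P=T^{-a}$ for all $5/8<a<2/3$. In this setting the loss of information anticipated by Dahlhaus and Neumann (2001) does occur, and no later processing can repair it. The theorem does not cover overlapping segments or oversampled frequencies, which can retain phase information.

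## Appendix A. Random curves that hide a weak peak

We first record a dependence bound.

**Lemma A.1.** *Let $V$ be a centered stationary Gaussian sequence, real or circular complex, with autocorrelation $e^{-a|k|}$. Let $V^{(i)}$ be its restrictions to consecutive stretches of length at least $1/a$, the last possibly shorter. For linear forms $A_i$ in $V^{(i)}$ and functions $0\le f_i\le1$,*

$$\mathbb E\Big|\sum_iA_i\Big|^2\le5\sum_i\mathbb E|A_i|^2,\qquad \mathbb E\prod_if_i(V^{(i)})\le\prod_i\{\mathbb Ef_i(V^{(i)})\}^{1/5}.$$

**Proof.** By the Markov property, the correlation of $A_i$ and $A_j$ is at most $e^{-(|i-j|-1)}$ in modulus for $i\ne j$. This gives the first bound. Theorem 1(i) of Chen et al. (2015) states that $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^p)^{1/p}$ for nonnegative functions of jointly Gaussian centered blocks whose covariance matrix is at most $p$ times its block diagonal. Take $p=5$ and use $f_i^5\le f_i$. □

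Fix integers $N,J\ge1$ with $M=JN\le T$. Put $K=\lfloor T/M\rfloor$ and $\delta=c_0(M/T)^m$. The time axis contains $K$ *windows* of length $M$, each made of $J$ *cells* of length $N$.

Choose a smooth $b$ supported in $(0,1)$ with $b(1-x)=-b(x)$ and $|b|\le1$, such that $|b|=1$ on a set of measure at least $3/4$. For $\omega\in\{-1,1\}^K$ and real $t$, define

$$g_\omega(t/T)=\delta\sum_{k=1}^K\omega_k\,b(t/M-k+1).$$

Next let $\chi=\chi_1-\chi_1(\cdot-2)$, where $\chi_1$ is smooth, equals one on $[0,1]$, and vanishes outside $[-1/2,3/2]$. On the first window put

$$G(t/T)=c_1\sum_{j\ge0}\Big(\frac{2^jN}T\Big)^m\sum_kU_{jk}\,\chi\Big(\frac t{2^jN}-k\Big). \tag{A.1}$$

Only terms supported in $[0,M]$ are included, and the $U_{jk}$ are independent and uniform on $[-1,1]$. Use independent translated copies on the other windows. Every term of $g_\omega$ and $G$ sums to zero over the integers, so the phase returns to zero at the end of each window.

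On an interval $I$, the level of scale $x=2^jN/T$ is within $Cc_1x^m\min\{1,(|I|/x)^{q+1}\}$ of a polynomial. Since $0<m<q+1$, these bounds sum to at most $Cc_1|I|^m$. Choose $c_0$ small and then $c_1$ small. This ensures that

$$g_\omega+G\in\mathcal G,\qquad\|G\|_\infty\le\delta/2,$$

even if one more level of scale $N/T$ and of the same size is added to $G$. If $m>1$, it also ensures that $u/2+g_\omega(u)+G(u)$ belongs to $\mathcal G$ and has derivative in $[1/4,3/4]$.

**Lemma A.2.** *Let $g^0$ be fixed, and let $\pi_\omega$ be priors on $\mathcal G$ under which $\|g-g^0-g_\omega\|_\infty\le\delta/2$. Suppose that the laws of the available data under $\pi_\omega$ and $\pi_{\omega'}$ are within $1/4$ in total variation whenever $\omega$ and $\omega'$ differ in one coordinate. Then the minimax accuracy is at least $\delta/3$.*

**Proof.** This is Assouad's argument. Draw $\omega$ uniformly. Estimate $\omega_k$ by the majority sign of $(\hat g-g^0)b$ on the part of window $k$ where $|b|=1$. This errs with probability at least $3/8$. When it errs, $|\hat g-g|>\delta/3$ on a subset of the window of measure at least $3M/(8T)$. Since $KM\ge T/2$, the expected total measure is at least $9/128>\epsilon$. □

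For the next lemma, number the cells of one window $\nu=1,\dots,J$, and allow an additional cell $J+1$ for a remainder. Call $\nu$ *inner* if $4\le\nu\le J-3$.

**Lemma A.3.** *Let $y_\nu(g)\in[0,y^*]$, where $y^*\le1/2$, depend only on the restriction of $g$ to cell $\nu$. Suppose that*

$$\frac1{2\pi}\int_{-\pi}^{\pi}y_\nu(g+x)\,dx\le a_\nu\quad\text{for every function }g,$$

*and put*

$$\Gamma=(T/N)^m\max_{0\le\nu'\le J}\ \sum_{1\le \nu\le J,\ \nu\ne\nu'}a_\nu|\nu-\nu'|^{-m}.$$

*If $C\Gamma<1$, then for every fixed function $h$,*

$$\mathbb E\exp\Big\{\sum_\nu y_\nu(h+G)\Big\}\le\frac{e^{7y^*}}{1-C\Gamma}.$$

**Proof.** Take inner cells $\nu_1<\dots<\nu_k$ of the same parity. Put $\nu_0=0$ and $d_i=\min\{\nu_i-\nu_{i-1},J-\nu_i\}$. Let $2^j$ be the largest power of two not exceeding $\max\{1,d_k/4\}$.

Consider the term of level $j$ in (A.1) whose positive plateau $2^jN[k',k'+1]$ contains cell $\nu_k$. In units of cells, its support lies in

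$$[\nu_k-\tfrac32 2^j,\ \nu_k-1+\tfrac72 2^j]\subset[\nu_{k-1},J].$$

The term is therefore included in $G$, and it does not affect $y_{\nu_1},\dots,y_{\nu_{k-1}}$. On cell $\nu_k$ it adds a uniform constant with range $[-\rho,\rho]$, where $c(d_kN/T)^m\le\rho\le1$. Given all other coefficients, the expectation of $y_{\nu_k}$ is at most $\pi a_{\nu_k}/\rho$. Induction gives

$$\mathbb E\prod_{i=1}^ky_{\nu_i}\le\prod_{i=1}^kC(T/N)^ma_{\nu_i}\{(\nu_i-\nu_{i-1})^{-m}+(J-\nu_i)^{-m}\}.$$

Summing successively over $\nu_k,\dots,\nu_1$ yields at most $(C\Gamma)^k$.

Since $e^{2y}\le1+4y$ on $[0,1/2]$, expansion of the product shows that $\mathbb E\exp(2\sum y_\nu)\le(1-C\Gamma)^{-1}$ for the inner cells of either parity. Combine the two parities by the Cauchy–Schwarz inequality. At most seven cells remain. □

## Appendix B. Proofs of the main results

**Proof of Lemma 2.1.** After $I$ is rescaled to $[0,1]$, the function $D/\|D\|_I$ belongs to $\mathcal G$. Part (i) follows from equicontinuity at a point where $|D|$ is maximal, and from the Lipschitz bound. For (ii), sum the identity

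$$e^{i\phi_D(t)}-e^{i\phi_D(t-1)}=(1-e^{-iD(t/T)})e^{i\phi_D(t)}.$$

This gives $|1-e^{-i\vartheta}|\,|\sum e^{i\phi_D(t)}|\le2+n\beta|\vartheta|$. Finally, $|1-e^{-i\vartheta}|\ge|\vartheta|/2$. □

**Proof of Lemma 2.2.** Put $W_h=\|\Pi_hX\|^2-\operatorname{rank}\Pi_h-\|\Pi_hY\|^2$ and $d=d_0Tv$. The noncentral chi-square moment generating function gives

$$\log\mathbb E(e^{xW_h}\mid Z)\le2x^2(d+\|Y\|^2),\qquad|x|\le1/2.$$

With $H=\log(2\#\mathcal N_v)$, it follows that

$$\mathbb E\max_h|W_h|\le C\{\sqrt{(d+PT)H}+H\}.$$

We have $H\le Cv^{-1/m}\le CTv$, because $v\ge w_0$. Hence $\sqrt{dH}+H\le C\sqrt{d_0/\Xi(v)}\,PT$ and $\sqrt{PTH}\le C\,\Xi(v)^{-1/4}PT$. The first assertion follows, since $\tilde g$ maximizes $\|\Pi_hY\|^2+W_h$.

For (2.2), observe that

$$\#\mathcal B\le\#\{t:|Z_t|^2<\beta P\}+(\beta P)^{-1}\sum_{t\in\mathcal B}|Z_t|^2.$$

Take expectations, use (2.1), and minimize over $\beta$. □

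**Proof of Proposition 3.1.** The case $v>\gamma$ is trivial if $A\ge1/\gamma$. Otherwise $\gamma/(2v)\le n\le\gamma/v$.

Let $Z^\circ$ be obtained by freezing $Z$ at the first point of each block. Then $\mathbb E\|Z-Z^\circ\|^2\le2\gamma PT$. If $\|h-g\|_\infty\le v$, the phase $\phi_{g-h}$ varies by at most $\gamma$ on a block, so $\mathbb E\|Y-\Pi_hY\|^2\le6\gamma PT$. For $C_1$ large enough in terms of $\gamma$, Lemma 2.2 gives

$$\mathbb E\|Y-\Pi_{\tilde g}Y\|^2\le7\gamma PT.$$

Put $D=g-\tilde g$, and call a complete block bad if $|\sum_be^{i\phi_D(t)}|\le n/2$. On a bad block, the vector $e^{i\phi_g}Z^\circ$ has at least three quarters of its squared norm orthogonal to the range of $\Pi_{\tilde g}$. With norms restricted to that block, therefore,

$$\|Z\|^2\le C\{\|Y-\Pi_{\tilde g}Y\|^2+\|Z-Z^\circ\|^2\}.$$

By (2.2), bad blocks cover an expected fraction at most $C\sqrt\gamma$ of the time axis.

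Partition $[0,1]$ into equal intervals $I$ of length between $v^{1/m}$ and $2v^{1/m}$. Then $T|I|\ge1/v\ge n/\gamma$. Take $\gamma\le c_*/4$ and $A=\max\{2^{m+1},32/\gamma\}$. If $\|D\|_I>Av$, Lemma 2.1 gives a subinterval of length $c_*|I|$ in which every complete block is bad. These blocks cover at least half of the subinterval. Hence such intervals $I$, together with their neighbors, have expected measure at most $C\sqrt\gamma/c_*$. This is at most $\epsilon/2$ for small $\gamma$. □

**Proof of Proposition 3.2.** We may assume $Lr_T\le3$. We have $N\asymp Tr_T^{1/m}\ge T^{2m/(2m+3)}$, $n\ge2$, $n\asymp\min\{N,1/w\}$ and $n\Delta\le4$. Substitution in (1.3) gives

$$\begin{aligned}&n\asymp1/\Delta&&\text{if }\Delta\ge w_0,\\ &n\asymp N,\quad N\Delta\le1,\quad PN\ge c&&\text{if }\Delta<w_0.\end{aligned} \tag{B.1}$$

Fix an interval $I$ and a polynomial $p_0$ with $\|p_0-g\|_I\le L|I|^m$. If $\|\tilde g-g\|_I\le Av$, then $p_0$ satisfies (3.2), and every $p$ satisfying (3.2) has $\|p-g\|_I\le B$.

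(i) *Decomposition.* Let $V_t=e^{-i\phi_g(t)}X_t$, and let $\zeta$ be the average of $|Z_t|^2$ over the $N$ times. Write $\sum'$ for summation over pairs $s\ne t$ in a common block. Put $E_{ts}=V_t\bar V_s-e^{-\Delta|t-s|}\zeta$ and $\psi=\phi_{p-g}$. Up to a term independent of $p$, we have $Q(p)=\zeta\mu(p)+F(p)$, where

$$\mu(p)=\frac1n{\sum}'e^{-\Delta|t-s|}\cos(\psi(t)-\psi(s)),\qquad F(p)=\frac1n{\sum}'E_{ts}e^{-i(\psi(t)-\psi(s))}.$$

By (2.1), $\mathbb P(\zeta<\beta P/2)\le2\beta$.

(ii) *Curvature.* Define a seminorm by $[D]^2=n^{-1}\sum'(\phi_D(t)-\phi_D(s))^2$. If $\|p-g\|_I\le B$, all phase differences above are at most $3$. Thus $\mu(g)-\mu(p)\asymp[p-g]^2$.

Clearly $[D]^2\le n^2N\|D\|_I^2$. For a polynomial $D$ the reverse inequality holds up to a constant. Indeed, on the subinterval of Lemma 2.1(i),

$$|\phi_D(t)-\phi_D(s)|\ge\tfrac78|t-s|\,\|D\|_I.$$

If $n\le c_*N/4$, complete blocks cover half of that subinterval. Otherwise some block has at least $cN$ points in it. In either case the pairs in the subinterval contribute at least $cNn^3$ to $\sum'(t-s)^2$.

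(iii) *Fluctuations.* For deterministic $|a_{ts}|\le1$ we claim that

$$\Big\|{\sum}'a_{ts}E_{ts}\Big\|_{L^2}\le C\tau,\qquad \tau=Pn^2\sqrt{N\Delta}+n\sqrt{NP}+\sqrt{Nn}. \tag{B.2}$$

The terms quadratic in the noise contribute at most $\sqrt{Nn}$, and the mixed terms at most $2n\sqrt{NP}$.

Consider the remaining terms $Z_t\bar Z_s-e^{-\Delta|t-s|}\zeta$. If $\Delta<w_0$, each has $L^2$ norm at most $CP\sqrt{N\Delta}$, and there are at most $Cn^2$ of them. If $\Delta\ge w_0$, the covariance matrix of $Z$ has norm at most $3P/\Delta$. The centered quadratic form then has variance at most $9P^2Nn/\Delta^2$, while $\operatorname{var}\zeta\le CP^2/(N\Delta)$. By (B.1), the total variance is at most $CP^2n^4N\Delta$. This proves (B.2).

Let $z$ range over a fixed ball of polynomials in the norm $\|\cdot\|_I$, with coordinates obtained by rescaling $I$ to $[0,1]$. Every derivative of $z\mapsto nF(p_0+z/n)$ has the form in (B.2), up to a constant factor. Sobolev's inequality in dimension $q+1$ therefore shows that the Lipschitz constant of $F$ on $\{\|p-p_0\|_I\le12/n\}$ has expectation at most $C\tau$. This deterministic ball contains all polynomials within $B$ of $g$.

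(iv) *Conclusion.* Outside an event of probability $\epsilon/2$, we have $\zeta\ge cP$ and the Lipschitz constant is at most $C\tau$. Suppose also that $\|\tilde g-g\|_I\le Av$. Comparing the maximizer with $p_0$, and writing $x=\|\hat g-p_0\|_I$, gives

$$\zeta n^2Nx^2\le C\zeta n^2N|I|^{2m}+C\tau x.$$

Hence $x\le C\{|I|^m+\tau/(Pn^2N)\}$. By (B.1),

$$\frac{\tau}{Pn^2N}\le C\Big\{\frac{\Delta+\Delta^3/P^2}{N}+\frac1{PN^3}\Big\}^{1/2}\le Cr_T.$$

Since $|I|\le v^{1/m}$, Proposition 3.1 accounts for the remaining $\epsilon/2$. □

**Proof of Theorem 3.1.** (i) *Upper bounds.* For $m\ge1$ apply Propositions 3.1 and 3.2 with $v=w$. For $m<1$ and $P\ge P_*$ apply them with $v=Cw$. For $m<1$ and $P\le P_*$ apply Proposition 3.1 with $v=C(TP^2)^{-m/(1-m)}\ge w$. The estimator zero always gives $R_T\le1$.

(ii) *The bound $R_T\ge c\min\{1,r_T\}$ for all parameters.* Use point masses at the $g_\omega$, with $M=\lceil c'T\min\{1,r_T\}^{1/m}\rceil$. Let $D$ be the difference of two neighbors. Their Kullback–Leibler divergence has three bounds.

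If $Y$ is revealed, its autoregressive equation gives the bound $\sum D(t/T)^2/(2\Delta)$.

Both covariance matrices of $X$ dominate the identity. For $\Delta>0$ the divergence is therefore at most their squared Hilbert–Schmidt distance, which is at most

$$P^2\sum_ke^{-2\Delta|k|}k^2\sum_tD(t/T)^2.$$

If $Z$ is revealed, we obtain the bound $P\sum_t\phi_D(t)^2$.

Thus the divergence is at most

$$C\delta^2\min\{M/\Delta,\ MP^2/\Delta^3,\ PM^3\}.$$

By (1.3) this is small when $c'$ is small. Pinsker's inequality and Lemma A.2 give the assertion.

(iii) *A weak peak with its amplitude revealed.* Take $N=\lceil C_2/w_0\rceil$. Let $\chi_0\ge0$ be a nonzero smooth function supported in $(0,1)$, and put $s_N=\sum_t\chi_0(t/N)$. For each inner cell $\nu$ of each window, add to $G$ the term

$$\frac{\pi\sigma_\nu}{s_N}\{\chi_0(t/N-\nu+2)-\chi_0(t/N-\nu)\},$$

where time is measured from the start of the window and the $\sigma_\nu$ are independent and uniform on $\{0,1\}$. These terms form an admissible additional level if $C_2$ is large. Changing $\sigma_\nu$ reverses the sign of the signal on cell $\nu$. It leaves all other cells of the same parity unchanged.

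Use the prior $g=g_\omega+G$ and reveal $Z$. Given $Z$, the windows are independent. We compare the mixture law on one window with pure noise. For independent draws $g,g'$ from the prior,

$$1+\chi^2=\mathbb E\exp\Big(2\operatorname{Re}\sum_\nu\Sigma_\nu\Big),\qquad\Sigma_\nu=\sum_{t\in\nu}|Z_t|^2e^{i\phi_{g-g'}(t)}.$$

Separate the inner cells by parity with the Cauchy–Schwarz inequality, and average over the corresponding $\sigma_\nu$. Using $\cosh x\le e^{x^2/2}$, we obtain

$$1+\chi^2\le e^{C\sqrt{y^*}}\,\mathbb E\exp\sum_\nu y_\nu,\qquad y_\nu=8|\Sigma_\nu|^2,$$

where $y^*$ is a common bound for the $y_\nu$.

Each $y_\nu$ depends only on the curves within its cell. Parseval's identity gives $a_\nu=8\sum_{t\in\nu}|Z_t|^4$ in Lemma A.3. Since $N\asymp(T/N)^m$, we may take $y^*=N\max a_\nu\le C\Gamma$. Apply that lemma conditionally on $g'$ and the $\sigma_\nu$. If $\Gamma$ is sufficiently small, the mixtures for both signs of $\omega_k$ are within $1/16$ of pure noise. Lemma A.2 therefore applies provided that

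$$\mathbb P(\Gamma>c')\le1/8 \tag{B.3}$$

for a sufficiently small constant $c'$.

Suppose that $m<1$. Choose conjugate exponents $p,p'$ with $p$ an integer and $mp'<1$. By (2.1), $\|a_\nu\|_{L^p}\le CNP^2$. Hölder's inequality gives

$$\mathbb E\Gamma\le C(T/N)^mNP^2J^{1-m}=CTP^2(M/T)^{1-m}.$$

Take $J=\lfloor(T/N)\min\{1,(c''/(TP^2))^{1/(1-m)}\}\rfloor$ with $c''$ small. If $J\ge1$, then (B.3) holds and $\delta$ has the order claimed below the threshold. If $J=0$, that order is at most $Cw_0$. In this case $P\le P_*\le w_0$ implies $r_T\ge w_0$, so step (ii) suffices.

Suppose that $m\ge1$, and take $J=\lfloor T/N\rfloor$. Then $\delta\asymp1$. Put $L_T=1$ for $m>1$ and $L_T=\log T$ for $m=1$. By (2.1) and Dudley's entropy bound, with probability at least $7/8$,

$$\max_t|Z_t|^2\le CP\log(e+T\Delta).$$

This is also true for $\Delta=0$. On that event,

$$\Gamma\le C(P/w_0)^2L_T\log^2(e+T\Delta).$$

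If $\Lambda<w/\Delta$, then $P_*=w_0$ and $\Lambda=\log(e+T\Delta)$, so this proves the remaining lower bound in that case.

(iv) *A weak peak with its amplitude unobserved.* It remains to treat $m\ge1$ and $\Lambda=w/\Delta$. Then $\Delta\ge1/T$ for large $T$. Take

$$N=\lceil\max\{T\Delta^{1/m},1/\Delta\}\rceil,\qquad J=\lfloor T/N\rfloor,$$

so that $K=1$ and $\delta\asymp1$. Use the prior $g_\omega+G$. The hypothesis on $P$ makes $L_TNP^2/\Delta$ as small as we wish. In particular, the covariance matrix $C_g$ of $Y$ has norm at most $3P/\Delta\le1/2$.

Gaussian integration gives, for the divergence from pure noise,

$$1+\chi^2=\mathbb E\det(I-C_gC_{g'})^{-1}\le\mathbb E\exp(2\operatorname{tr}C_gC_{g'}).$$

With $\psi=\phi_{g-g'}$, the trace equals

$$P^2\sum_{s,t}e^{-2\Delta|t-s|}e^{i(\psi(t)-\psi(s))}.$$

This is the variance of a linear form in a first-order autoregression. Let $V_\nu$ be the same sum restricted to $s,t$ in cell $\nu$, with the remainder counted as cell $J+1$. By Lemma A.1 the trace is at most $5\sum V_\nu$.

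Apply Lemma A.3, conditionally on $g'$, with $y_\nu=10V_\nu$ and $a_\nu=10NP^2$. Since $(T/N)^m\le1/\Delta$, both $y^*$ and $\Gamma$ are at most $CL_TNP^2/\Delta$. Both mixtures are therefore within $1/8$ of pure noise, and Lemma A.2 completes the proof. □

**Proof of Theorem 4.1.** We shall find $\alpha_1=\alpha_1(m,L)>0$ such that, for every fixed $\eta$,

$$\liminf_T\mathcal M_T<\alpha_1\quad\Longrightarrow\quad\mathcal M_T=O(w_0^2). \tag{B.4}$$

This implies the theorem. Indeed, replacing $X$ by $\sqrt aX+\sqrt{1-a}\,\xi'$, with independent noise $\xi'$, multiplies the power by $a\le1$. So $\mathcal M_T$ is nonincreasing in $\eta$. Theorem 3.1 with small $\epsilon$ shows that the premise of (B.4) holds for large $\eta$. Since $\Lambda$ is bounded and $P_*\asymp w_0$, it also shows that the conclusion fails for small $\eta$. Finally, step (ii) of the preceding proof gives $\mathcal M_T\ge cw_0^2$ for every $\eta$.

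(i) *An estimator at one sample size.* We fix a small $\alpha=\alpha(m,L)$ in step (iv). By compactness, sufficiently small $L^2$ distance within $\mathcal G$ implies uniform distance at most $\alpha$. Project an estimator onto a fine net and apply Markov's inequality. For suitable $\alpha_1$, the premise of (B.4) then provides arbitrarily large $T_0$ and an estimator $\hat g_0$ for sample size $T_0$ with

$$\sup_{g\in\mathcal G}\mathbb P(\|\hat g_0-g\|_\infty>\alpha)\le\alpha. \tag{B.5}$$

Let $P_0,\Delta_0$ be the corresponding power and width. We fix such a large $T_0$ and let $T\to\infty$.

(ii) *Rescaling.* Put $s=(T/T_0)^{m/(m+1)}$ and $\ell=sT_0/T$. Then

$$sP=P_0,\qquad s\Delta=\Delta_0,\qquad s\ell^m=1.$$

Call $((k-1)\ell,k\ell]\subset[0,1]$, for $k\ge2$, the $k$th *box*. Its enlargement extends by $\ell/T_0$ to the left.

For each $h\in\mathcal G$, choose a polynomial $p_k(h)$ with $s|h-p_k(h)|\le3/4$ on the enlarged box. Since $L\le1/2$, we may require that the coefficients of $sp_k(h)$, in the variable $u/\ell-k+1$, lie in a fixed lattice depending only on $q$. Two consecutive choices are within $C/s$ of a common polynomial on their respective boxes. By equivalence of norms, each value of $p_k(h)$ thus has at most $C(m,L)$ possible successors.

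Given a box and a polynomial $p$, draw $U$ uniformly on $[-1/4,1/4]$. Let $\Psi$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. With $y_t=t/s-(k-1)T_0$, form

$$X_j^\flat=s^{-1/2}\sum_{t/T\text{ in the box}}\Psi(y_t-j)\,e^{-i\phi_{p+U/s}(t)}X_t,\qquad j=1,\dots,T_0.$$

This linear map is a contraction. To see this, put $f=\sum_ja_j\Psi(\cdot-j)$. The sampling theorem and Parseval's identity give

$$s^{-1}\sum_{t\in\mathbb Z}|f(y_t)|^2=\int|f|^2\le\|a\|^2.$$

Add independent Gaussian noise so that the noise in $X^\flat$ becomes standard white noise. Then multiply by an independent uniform phase. All auxiliary variables are independent between boxes.

Suppose that $p=p_k(g)$. The function $\varrho(x)=s(g-p)((k-1+x)\ell)-U$ satisfies the conditions of (A2) on $[-1/T_0,1]$. Hence

$$\bar\varrho(x)=T_0\int_{x-1/T_0}^x\varrho$$

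belongs to $\mathcal G$, and $\|\bar\varrho-\varrho\|_{[0,1]}\le C/T_0$. Moreover, $\Phi(y)=\int_0^y\varrho(z/T_0)\,dz$ satisfies $\Phi(j)=\sum_{i\le j}\bar\varrho(i/T_0)$ exactly.

Extend $Z$ to continuous time with the same covariance, and put $Z^\flat(y)=\sqrt s\,Z(s(y+(k-1)T_0))$. Up to a common phase and an $L^2$ error tending to zero uniformly as $s\to\infty$, the signal in $X_j^\flat$ is

$$\int_0^{T_0}\Psi(y-j)Z^\flat(y)e^{i\Phi(y)}\,dy.$$

Freeze $Z^\flat$ at $j$, replace $\Phi$ by its tangent at $j$, and extend the integral to $\mathbb R$. Since $|\Phi'|\le1$, the result is exactly $Z^\flat(j)e^{i\Phi(j)}$. By (2.1) and the Lipschitz bound, these three operations cost in $L^2$ at most

$$C\sqrt{P_0}\Big\{\sqrt{\Delta_0}+\frac1{T_0}+\frac1{1+\min(j,T_0-j)}\Big\}.$$

The squared errors sum to at most $CP_0(T_0\Delta_0+1)$. This tends to zero as $T_0\to\infty$, because $m>1$. For large $T_0$, and then large $T$, the law of $X^\flat$ given $U$ is thus within $\alpha$ in total variation of the model with sample size $T_0$ and curve $\bar\varrho$.

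(iii) *A local test.* Group consecutive boxes into disjoint pairs. Given a polynomial for each box of a pair, apply $\hat g_0$ to both vectors $X^\flat$. At the common endpoint, the left box gives the estimate $p+(U+\hat g_0(1))/s$. The right box gives the analogous estimate with $\hat g_0(0)$. The pair *accepts* if these differ by at most $4\alpha/s$.

By (B.5) and step (ii), the polynomials belonging to $g$ are rejected with probability at most $4\alpha$. Under pure noise the vectors $X^\flat$ are independent of the two variables $U$, so any polynomials are accepted with probability at most $16\alpha$.

Now suppose that, on each box of the pair, some $\vartheta$ satisfies

$$|g-p-U/s-\vartheta|\le\beta|\vartheta|,\qquad \frac1{\beta s}\le|\vartheta|\le2, \tag{B.6}$$

for all values of $U$. Split the box into runs of length comparable to $\sqrt\beta\,s$. Freeze $\Psi$ and $Z$ on each run, and apply Lemma 2.1(ii). The signal in $X^\flat$ then has $L^2$ norm at most $C(T_0)\beta^{1/4}$. For $\beta$ small enough in terms of $T_0$, the acceptance probability is consequently at most $17\alpha$.

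Given $Z$, different pairs are independent. If $\kappa>0$, a pair is longer than $1/\Delta$ for large $T_0$, and Lemma A.1 applies to the conditional probabilities. Thus any $j$ specified errors of the above kinds, in different pairs, have joint probability at most $(17\alpha)^{j/5}$. If $\kappa=0$, the added phases make the tests independent, and the same bound holds.

(iv) *A search over scales.* Fix $u$. Let $I_j$ be the nested dyadic intervals of length $2^{-j}$ containing it, and put $k_j=2^{-j}/\ell$. Use the levels $0\le j\le j_1$ for which $k_j\ge k_*$, where $k_*$ is a large constant depending on $T_0$.

Say that $h\in\mathcal G$ *passes level $j$* if at most $c_*k_j/6$ pairs inside $I_j$ reject its polynomials. Select an $h$ that passes the longest initial sequence of levels, and put $\hat g(u)=h(u)$. Only finitely many tests occur, so the selection can be made measurable.

Let $\mathcal E_j$ be the event that $g$ passes level $j$ and that no $h$ with

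$$2\cdot2^{-jm}<\|h-g\|_{I_j}\le2\cdot2^{-(j-1)m} \tag{B.7}$$

does so. The probability that $g$ fails is at most $2^{k_j}(17\alpha)^{c_*k_j/30}$.

For $h$ satisfying (B.7), Lemma 2.1(i) gives a subinterval containing at least $c_*k_j/3$ pairs. There $s|g-h|\ge k_j^m$, and $g-h$ has relative oscillation at most $C/k_j$ on each box. Hence (B.6) holds on these pairs with $\beta=C/k_*$. To pass, $h$ must be accepted by at least $c_*k_j/6$ of them. This again has probability at most $2^{k_j}(17\alpha)^{c_*k_j/30}$.

The curves in (B.7) give at most $(Ck_j^m)^{q+1}$ choices for the first polynomial. By step (ii) they give at most $C^{k_j}$ sequences of polynomials, where $C$ depends only on $(m,L)$. We now choose $\alpha$ so small that the union bound yields $\mathbb P(\mathcal E_j^c)\le e^{-k_j}$.

On $\mathcal E_0\cap\dots\cap\mathcal E_j$, the selected curve passes levels $0,\dots,j$. Induction using (B.7) then gives $\|h-g\|_{I_j}\le2\cdot2^{-jm}$. Splitting according to the first event that fails, we obtain

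$$\mathbb E|\hat g(u)-g(u)|^2\le C\ell^{2m}\Big(k_*^{2m}+\sum_{j\le j_1}k_j^{2m}e^{-k_j}\Big)=O(s^{-2})=O(w_0^2),$$

uniformly in $u$ and $g$. Averaging over the auxiliary variables does not increase the risk. This proves (B.4). □

**Proof of Theorem 4.2.** (i) Put $N_*=T^{1-1/(2m)}$. Let $N$ be the smallest multiple of $S$ with $N\ge N_*$, and let $J=\lfloor T/N\rfloor$. Then $K=1$, $\delta\asymp1$, and each cell, including the remainder, is a union of segments. Use the priors

$$g(u)=u/2+g_\omega(u)+G(u).$$

Their derivatives lie in $[1/4,3/4]$.

The Kusmin–Landau inequality states that $|\sum e^{ix_t}|\le C/\beta$ if the increments of $x_t$ are monotone and lie in $[\beta,2\pi-\beta]$ (Graham and Kolesnik, 1991, Chapter 2). For any $\lambda$, at most $C\sqrt T$ of the values $g(t/T)-\lambda$ are within $T^{-1/2}$ of $2\pi\mathbb Z$. On a segment of length $S'$, therefore,

$$\sup_\lambda\Big|\sum_te^{i(\phi_g(t)-\lambda t)}\Big|\le\min\{S',C\sqrt T\}.$$

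Let $\hat Y_a$ run through the unitary Fourier coefficients of $Y$ on all segments. By the spectral representation of $Z$, each has conditional variance at most $CP\min\{S',T/S'\}$ given $g$. Gaussian tail bounds give an event $\mathcal E$ of probability $1-o(1)$ on which

$$\max_t|Z_t|^2\le CP\log T,\qquad|\hat Y_a|^2\le CP\log T\,\min\{S',T/S'\}\quad\text{for all }a.$$

For $\Delta=0$ these bounds hold deterministically.

Multiply the $\hat Y_a$ by independent uniform phases. This does not change the law of the observed periodograms. Compare the resulting mixture, conditioned on $\mathcal E$, with pure noise. Since $\mathbb E\exp(2\operatorname{Re}ze^{i\Theta})\le e^{|z|^2}$,

$$1+\chi^2\le\mathbb P(\mathcal E)^{-2}\,\mathbb E\Big[1_{\mathcal E}1_{\mathcal E'}\exp\sum_a|\hat Y_a|^2|\hat Y_a'|^2\Big],$$

where primes denote an independent copy.

On $\mathcal E\cap\mathcal E'$, a segment contributes at most $CP^2\log^2T\min\{S^2,T\}$ to the exponent. Distinguishing $S<N_*$ from $S\ge N_*$, we see that a cell contributes at most

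$$y^*=CP^2\log^2T\;N_*\sqrt T=C(P\log T/P_{\rm seg})^2.$$

Let $y_\nu$ be the contribution of cell $\nu$, truncated at $y^*$. Condition on $g'$ and on $Z,Z'$ satisfying the amplitude bound. Parseval's identity allows $a_\nu=CNP^2\log^2T$ in Lemma A.3. Since $m>1$ and $N\ge N_*$,

$$\Gamma\le CT^mN_*^{1-m}P^2\log^2T=C(P\log T/P_{\rm seg})^2.$$

Thus, for small $c$ and large $T$, the law of the periodograms under either prior is within $1/8$ of their law under pure noise. Lemma A.2 proves (i).

(ii) Put $v=T^{-1/2}$, so that $\Xi(v)=(P/P_{\rm seg})^2$, and let $B$ be a large constant. On each complete segment, let $\Pi_h$ retain the Fourier frequencies within circular distance $Bv$ of the value $\vartheta$ of $h$ at the start of the segment. Its rank is at most $CBTv$. The estimator $\tilde g$ of Lemma 2.2 uses only the periodograms.

Take $h\in\mathcal N_v$ with $\|h-g\|_\infty\le v$. Then $|g-\vartheta|\le Cv$ on each segment. Let $\mathsf S$ be the forward circular shift on a segment, and put

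$$n=\lceil8/(Bv)\rceil,\qquad\mathsf A=n^{-1}\sum_{k<n}e^{-ik\vartheta}\mathsf S^k.$$

The Fourier multiplier of $\mathsf A$ has modulus at most $1/2$ outside the retained band. On that segment, (2.1) gives

$$\mathbb E\|Y-\Pi_hY\|^2\le4\,\mathbb E\|Y-\mathsf AY\|^2\le CPS(n\Delta+n^2v^2+n/S)\le CPS/B.$$

The incomplete segment is negligible. If $\Xi(v)$ is large in terms of $B$, Lemma 2.2 yields $\mathbb E\|Y-\Pi_{\tilde g}Y\|^2\le CPT/B$.

On segments where $\tilde g$ and $h$ initially differ by more than $2Bv$, the two retained bands are disjoint. The energy of $Y$ on these segments is therefore at most $\|Y-\Pi_hY\|^2+\|Y-\Pi_{\tilde g}Y\|^2$. By (2.2), they cover an expected fraction at most $CB^{-1/2}$ of the time axis. On the other complete segments, the Lipschitz bound gives $|\tilde g-g|\le(2B+C)v$. Choosing $B$ large proves (ii). □
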